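\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\bF{{\mathbf{F}}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cC{{\cal C}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}
\def\cR{{\cal R}}
\def\cT{{\cal T}}
\def\cX{{\cal X}}
\def\Prob{{\mathrm{Prob}}}
\def\Risk{{\mathrm{Risk}}}
\def\RiskOpt{{\mathrm{RiskOpt}}}
\def\qed{\ \hfill$\square$\par\smallskip}
\newcommand{\wh}[1]{{\widehat{#1}}}

\begin{document}
\title{Under randomized ETH, the near-optimality factor of linear estimates on ellitopes is the best possible in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

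\begin{abstract}
Consider recovering a linear image of a signal from indirect Gaussian observations. Suppose that the signal set and the polar of the unit ball of the loss norm are ellitopes, described by $K$ and $L$ quadratic forms. It is known that semidefinite programming yields a linear estimate whose risk is within the factor $O(1)\sqrt{\ln(K+1)\ln(L+1)}$ of the minimax risk. We prove that, under the randomized Exponential Time Hypothesis (ETH), no polynomial time estimation procedure, linear or not, improves this worst-case factor by more than a constant. The lower bound holds already for direct observations. It covers the cases $K=1$, $L=1$, and $\ln L$ of the order of a fixed positive rational power of $\ln K$, with a constant depending on the case. The proof rests on an unconditional construction which converts a system of Boolean equations with a unique solution into a polytope, given by $K$ symmetric inequalities, that contains a unit vector and lies within distance $O(1/\sqrt{\ln K})$ of the line through this vector.
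\end{abstract}

\section{Introduction}
This paper is about how close to the minimax risk an efficiently computable estimate can get in a linear inverse problem. We observe
\begin{equation}\label{obs}
\omega=Ax+\sigma\xi,\qquad \xi\sim\cN(0,I_m),
\end{equation}
where the signal $x$ lies in a known convex compact set $\cX\subset\bR^n$, and we want to recover $Bx$ in a given norm $\|\cdot\|$.

Juditsky and Nemirovski \cite{JN18,PUP} treated the case where $\cX$ and the polar $\cB_*$ of the unit ball of $\|\cdot\|$ are {\em ellitopes}, for instance bounded intersections of $K$ and $L$ elliptic cylinders centered at the origin. They showed that a semidefinite program produces a {\em linear estimate} $H^T\omega$ which is minimax within the factor
\begin{equation}\label{factor}
O(1)\sqrt{\ln(K+1)\ln(L+1)}.
\end{equation}
Nonlinear {\em polyhedral estimates} \cite{JN20} enjoy a similar guarantee. Bekri, Juditsky and Nemirovski \cite{BJN} showed that the semidefinite programs which design the two estimates are essentially equivalent, and developed first order methods to solve them. Thus both constructions rest on a single convex relaxation. It is natural to ask whether (\ref{factor}) is a defect of this relaxation, which a better design of $H$, or an estimate of another kind, could remove.

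We show that the answer is negative if the randomized Exponential Time Hypothesis holds: {\em every polynomial time estimation procedure loses a factor of order (\ref{factor}) on some instances}. This is so for $A=B=I$, and in particular in each of the following cases:
\begin{itemize}\itemsep=0pt
\item $\cX$ is a symmetric polytope and the loss is Euclidean (factor $\sqrt{\ln K}$);
\item $\cX$ is the Euclidean ball and $\cB_*$ is a symmetric polytope (factor $\sqrt{\ln L}$);
\item $\cX=\cB_*$ is a symmetric polytope (factor $\ln K$).
\end{itemize}
On the hard instances, there is a linear estimate of rank one which beats the procedure by this factor. The difficulty therefore lies entirely in designing the estimate.

The closest earlier results concern optimization. Semidefinite relaxation approximates the maximum of a quadratic form over $K$ concentric ellipsoids within $O(\ln K)$, and this order is sharp for the relaxation \cite{NRT}; the bilinear counterpart, with the factor (\ref{factor}), is in \cite{JKN}. The Euclidean radius of a polytope is hard to approximate \cite{Brieden}. For quadratic forms in $n$ Boolean variables, a line of work started in \cite{ABHKS} gives hardness within $(\log n)^{1-o(1)}$ under quasi-polynomial reductions \cite{MZ}. In statistics, computational lower bounds are known for nonconvex sparsity constraints, under average-case \cite{BR} and worst-case \cite{ZWJ} assumptions. Neykov \cite{Neykov} builds efficient estimates which are minimax within polylogarithmic factors on a class of type 2 convex bodies. He also exhibits a semidefinite representable body on which attaining the minimax rate is hard under the low-degree conjecture. We know of no earlier computational lower bound for estimation which matches (\ref{factor}).

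Hardness of optimization does not by itself give hardness of estimation, because an estimate need not know its own risk. For example, when $A=0$ the zero estimate is minimax, although its risk $\max_{x\in\cX}\|Bx\|$ is hard to compute. We need instances in which an observation is weak enough to be simulated, and still reduces the minimax risk by the whole factor (\ref{factor}). We get them from polytopes with {\em exactly one long direction}, which encodes the unique solution of a system of equations. Most of the work goes into showing that all other directions are short, by the largest possible factor $\sqrt{\ln K}$, even when the system is solvable.

Section \ref{sec:main} states the lower bound and derives it from the existence of such polytopes. They are built and analyzed in Section \ref{sec:build}. Three auxiliary lemmas are proved in Appendix \ref{sec:proofs}.

\section{Efficient estimation on ellitopes}\label{sec:main}
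\subsection{Estimation problem}
A (basic) ellitope of {\em ellitopic dimension} $K$ is a set
\[
\{x\in\bR^n:\ \exists t\in\cT:\ x^TT_ix\leq t_i,\ i\leq K\},
\]
where $T_i\succeq0$, $\sum_iT_i\succ0$, and $\cT\subset\bR^K_+$ is a monotone convex compact set with nonempty interior. The Euclidean ball has ellitopic dimension 1, and a bounded polytope
\begin{equation}\label{slabs}
\{x\in\bR^n:\ |c_i^Tx|\leq1,\ i\leq K\}
\end{equation}
has ellitopic dimension $K$. Let $\cX$ and $\cB_*$ be ellitopes of ellitopic dimensions $K$ and $L$, and let $\|w\|=\max_{y\in\cB_*}y^Tw$. We put
\[
\Risk[\wh w|\cX]=\sup_{x\in\cX}\bE\|\wh w(Ax+\sigma\xi)-Bx\|,\qquad
\RiskOpt[\cX]=\inf_{\wh w}\Risk[\wh w|\cX],
\]
the infimum being over all estimates. The upper bound to be matched is the following one; it is not used in our proofs.

\begin{proposition}[{\cite[Propositions 4.14, 4.16]{PUP}; see also \cite[Section 2.2.1]{BJN}}]\label{prop:upper}
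An optimal solution of an explicit convex program with a semidefinite constraint yields a matrix $H$ such that $\wh w(\omega)=H^T\omega$ satisfies
\[
\Risk[\wh w|\cX]\leq O(1)\sqrt{\ln(K+1)\ln(L+1)}\,\RiskOpt[\cX],
\]
where $O(1)$ is an absolute constant.
\end{proposition}

We call an instance {\em direct} if $A=B=I_n$, $\sigma$ is rational, and each of $\cX$, $\cB_*$ is either the unit Euclidean ball or a polytope (\ref{slabs}) given by a list of rational vectors $c_i$. The {\em size} of the instance is the bit length of these data, the matrices included.

An {\em estimation procedure of order} $\gamma\geq1$ is a randomized Turing machine which receives a direct instance and, on separate tapes, the binary expansions of the entries of $\omega$, and returns a rational vector $\wh w$ in at most $\exp\{O(\ln^\gamma(\hbox{size}))\}$ steps. Order 1 means polynomial time. The time spent on designing the estimate is counted. Probabilities and expectations include the internal randomness of the procedure.

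\subsection{The lower bound}
Our complexity assumption has a parameter $\eta\in(0,1)$.
\begin{quote}
{\bf AssH$(\eta)$}: No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $\ell$ clauses in time $2^{O(\ell^\eta)}$.
\end{quote}
The randomized version of the Exponential Time Hypothesis \cite{IP} asserts that formulas with $N$ variables require time $2^{\Omega(N)}$. Such a formula has $O(N^3)$ distinct clauses, so this hypothesis implies AssH$(1/4)$.

\begin{theorem}\label{th:main}
Assume {\rm AssH}$(\eta)$. Let $\gamma\geq1$, let $\alpha,\beta$ be nonnegative integers, not both zero, and put $d=\lceil4\gamma(\alpha+\beta)/\eta\rceil$. Let $\wh w$ be an estimation procedure of order $\gamma$. Then for infinitely many positive integers $s$ there exist a direct instance and a vector $\psi\in\cX$, $\|\psi\|_2=1$, with the following properties.
\begin{itemize}
\item[(i)] $s^\alpha/2\leq\ln(K+1)\leq2s^\alpha$ and $s^\beta/2\leq\ln(L+1)\leq2s^\beta$. The set $\cX$ is the Euclidean ball if $\alpha=0$, the loss is Euclidean if $\beta=0$, and $\cX=\cB_*$ if $\alpha=\beta$.
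\item[(ii)] The risk of the linear estimate $\omega\mapsto\psi\psi^T\omega$ is at most $204\,d/\sqrt{\ln(K+1)\ln(L+1)}$.
\item[(iii)] $\Prob\{\|\wh w(\psi+\sigma\xi)-\psi\|>1/4\}>1/2$.
\end{itemize}
In particular, on these instances
\begin{equation}\label{lower}
\Risk[\wh w|\cX]\geq{1\over1632\,d}\sqrt{\ln(K+1)\ln(L+1)}\;\RiskOpt[\cX].
\end{equation}
\end{theorem}

\paragraph{Remarks.}
\begin{itemize}
\item The three cases of the introduction are $(\alpha,\beta)=(1,0)$, $(0,1)$ and $(1,1)$. For polynomial time procedures under randomized ETH we then have $d\leq32$, so (\ref{lower}) matches Proposition \ref{prop:upper} up to an absolute constant. Allowing quasi-polynomial time of a fixed order changes only the constant.
\item By (ii), inequality (\ref{lower}) remains true with the least risk of a {\em linear} estimate in place of $\RiskOpt[\cX]$. The polyhedral estimate with the single contrast $\psi$, which minimizes $|\psi^T(\omega-x)|$ over $x\in\cX$, satisfies (ii) with the bound doubled, by the same proof. So both families of estimates studied in \cite{BJN} contain accurate members with a very simple structure, and the procedure cannot match them.
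\item The theorem also applies to the $\epsilon$-risk used in \cite{BJN}, the worst-case $(1-\epsilon)$-quantile of the loss. For $\epsilon\leq1/2$ the $\epsilon$-risk of $\wh w$ is at least $1/4$ by (iii). By (\ref{rankone}) below, that of $\psi\psi^T\omega$ is at most $(200d+4\sqrt{2\ln(2/\epsilon)})/\sqrt{\ln(K+1)\ln(L+1)}$.
\item The result concerns the worst case over instances. It does not exclude better guarantees for special ellitopes, and we do not determine the best constant.
\end{itemize}

\subsection{From a hidden direction to the lower bound}
The next statement needs no complexity assumption. It is proved in Section \ref{sec:build}.

\begin{theorem}\label{th:geom}
Let $d,\alpha$ be positive integers, let $k\geq k_0(d,\alpha)$ be a power of $2$, and put
\[
p=k^{4\alpha},\qquad \rho_p=10\sqrt{d/p}.
\]
Let $\cE$ be a system of at most $k^d$ equations of degree at most $2$ over $\bF_2$, in at most $k^d$ unknowns. In time $2^{O(p)}$ one can build a polytope $\cQ_p\subset\bR^n$ of the form (\ref{slabs}), with rational $c_i$, with $2^p\leq K\leq4^p$, and with $n$ depending only on $d$ and $k$, such that:
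\begin{itemize}
\item[(a)] if $\cE$ has no solution, then $\|x\|_2\leq\rho_p$ for all $x\in\cQ_p$;
\item[(b)] if $\cE$ has exactly one solution, then there is a Euclidean unit vector $\psi$, not depending on $\alpha$, such that
\[
\psi\in\cQ_p\subset\{t\psi+b:\ |t|\leq2,\ b\perp\psi,\ \|b\|_2\leq\rho_p\}.
\]
\end{itemize}
\end{theorem}

\paragraph{Proof of Theorem \ref{th:main}.}
{\bf 1. The instances.} Let $\cQ_1$ denote the unit Euclidean ball of $\bR^n$. It satisfies the conclusions of (a) and (b) with $\rho_1=10\sqrt d$, for every unit vector $\psi$. Given a large $k$ and a system $\cE$ as in Theorem \ref{th:geom}, put
\[
s=k^4,\quad p=s^\alpha,\quad p'=s^\beta,\qquad \cX=\cQ_p,\quad\cB_*=\cQ_{p'},\quad\sigma=(pp')^{-1/2}.
\]
This is a direct instance of size $2^{O(pp')}$ which satisfies (i). Note that $\rho_p\rho_{p'}=100\,d\sigma$.

Suppose that $\cE$ has exactly one solution. Write $x\in\cX$ and $y\in\cB_*$ as $x=t\psi+b$ and $y=t'\psi+b'$, according to (b). For $\omega=x+\sigma\xi$ we get $y^T(\psi\psi^T\omega-x)=\sigma t'\psi^T\xi-b^Tb'$. Hence
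\begin{equation}\label{rankone}
\|\psi\psi^T\omega-x\|\leq\sigma\left(2|\psi^T\xi|+100\,d\right).
\end{equation}
Since $\sigma\leq2/\sqrt{\ln(K+1)\ln(L+1)}$, this proves (ii).

It remains to show that for infinitely many $k$, property (iii) holds for some uniquely solvable system; (\ref{lower}) then follows because (iii) gives $\Risk[\wh w|\cX]\geq1/8$. Assume the contrary. Then for all large $k$ and all uniquely solvable $\cE$, the event
\[
E=\{\|\wh w(\omega)-\psi\|\leq1/4\}
\]
has probability at least $1/2$ when the signal is $\psi$. We derive an algorithm which contradicts AssH$(\eta)$.

{\bf 2. Running the procedure on pure noise.} The density of $\cN(\psi,\sigma^2I)$ with respect to $\cN(0,\sigma^2I)$ has second moment $e^{1/\sigma^2}=e^{pp'}$ under the latter law. By the Cauchy inequality,
\begin{equation}\label{noise}
\Prob_{\omega=\sigma\xi}(E)\geq e^{-pp'}/4.
\end{equation}

{\bf 3. Recognizing success.} Put
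\[
\Gamma(w)=\|w\|-\min_{x\in\cX}\|w-x\|.
\]
By the triangle inequality, $\Gamma(w)\leq\max_{x\in\cX}\|x\|$ for all $w$. If $\cE$ has no solution, (a) gives $\Gamma(w)\leq100\,d\sigma\leq1/8$ for large $k$. If $\cE$ has one solution, then $\psi\in\cX\cap\cB_*$, so $\|\psi\|\geq1$, and on the event $E$ we have $\Gamma(\wh w)\geq3/4-1/4=1/2$.

Both terms of $\Gamma(w)$ are optimal values of explicit convex programs over polytopes or Euclidean balls. Thus $\Gamma(w)$ can be computed within $1/16$ in time polynomial in the size of the instance and the length of $w$ \cite{GLS}.

A {\em trial} builds the instance, runs the procedure on $\omega=\sigma\xi$, and accepts if the computed value of $\Gamma(\wh w)$ exceeds $1/4$. A procedure making $T$ steps reads at most $T$ symbols of each entry of $\omega$. These symbols can be sampled within total variation distance $e^{-pp'}/8$ in time polynomial in $n$, $T$ and $pp'$. So a trial takes time $\exp\{O((pp')^\gamma)\}$ and never accepts an unsolvable system. By (\ref{noise}), it accepts a uniquely solvable system with probability at least $e^{-pp'}/8$.

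{\bf 4. Deciding satisfiability.} Take a 3-CNF formula with $\ell$ clauses, and thus with at most $3\ell$ variables. A clause is an equation $z_1z_2z_3=0$ over $\bF_2$, where the $z_i$ are affine in the variables. Replace it with $z=z_1z_2$ and $zz_3=0$, where $z$ is a new unknown. This preserves the number of solutions. By the Valiant--Vazirani theorem \cite{VV}, we can add at most $3\ell+2$ random affine equations in the original variables so that a solvable system becomes uniquely solvable with probability $\Omega(1/\ell)$. An unsolvable system remains unsolvable.

The resulting system has at most $7\ell$ unknowns and at most $7\ell$ equations. Let $k$ be the least power of 2 with $k^d\geq7\ell$, and run a trial. Repeating all this $O(\ell e^{pp'})$ times independently decides satisfiability with bounded error, for all large $\ell$. Since
\[
(pp')^\gamma=k^{4\gamma(\alpha+\beta)}\leq k^{d\eta}=O(\ell^\eta),
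\]
the total time is $2^{O(\ell^\eta)}$. This contradicts AssH$(\eta)$.\qed

\section{Designing polytopes with a hidden direction}\label{sec:build}
We encode a solution of $\cE$ by a multilinear map $P$ over a large finite field, and take for $\psi$ the phase function of $P$. When all blocks of variables but one are fixed, this function is a character, so it has only one nonzero Fourier coefficient. The inequalities defining $\cQ_p$ enforce an approximate version of this property. Each block contributes $O(1/p)$ to the squared distance from the line through $\psi$, and the number of blocks is a constant.

Throughout this section $d$ and $\alpha$ are fixed, $k$ is a sufficiently large power of 2, and
\[
p=k^{4\alpha},\qquad q=4^k,\qquad D=6d.
\]
We write $\bF$ for the field with $q$ elements, $\bF^*$ for its nonzero elements, and $\chi(t)=(-1)^{\mathrm{tr}\,t}$, where $\mathrm{tr}:\bF\to\bF_2$ is the trace. The functions $v\mapsto\chi(b\cdot v)$, $b\in\bF^k$, form an orthonormal basis for the uniform distribution on $\bF^k$, and
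\begin{equation}\label{avg}
\bE_{\lambda\in\bF^*}\,\chi(\lambda t)=\left\{\begin{array}{ll}1,&t=0,\\-1/(q-1),&t\neq0.\end{array}\right.
\end{equation}
Expectations and densities on finite sets refer to the uniform distribution. We also use the Schwartz--Zippel bound: a nonzero polynomial of total degree $r$ over $\bF$ vanishes on a set of density at most $r/q$.

\subsection{A polytope of concentrated vectors}
Call a real number {\em heavy} if its magnitude is at least $1/p$, and {\em light} otherwise. The following lemma is an elementary derandomized version of known facts on Rademacher sums and on polytopes with random $\pm1$ normals \cite{MS,LPRT}.

\begin{lemma}\label{lem:slab}
Let $\Sigma$ be a set whose cardinality is a power of $2$ not less than $p$. In time polynomial in $2^p$ and $|\Sigma|$ one can list $2^p|\Sigma|^6$ vectors $c_i\in\{\pm1\}^\Sigma$ such that the polytope $\cP(\Sigma)=\{z\in\bR^\Sigma:|c_i^Tz|\leq1\ \forall i\}$ contains the standard basis vectors, and every $z\in\cP(\Sigma)$ satisfies
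\begin{equation}\label{conc}
\sum_az_a^2\leq3,\qquad\sum_{a:\ z_a\ \mathrm{light}}z_a^2\leq{4\over p}.
\end{equation}
In particular, $z$ has at most $3p^2$ heavy entries.
\end{lemma}

\subsection{From equations to multilinear maps}
We write $u=(u_1,\dots,u_D)$ with {\em blocks} $u_j\in\bF^k$. A map $P(u)$ is {\em multilinear} if it is $\bF$-linear in each block. The next lemma encodes $\cE$ so that a multilinear map can be checked from its value at one point. It adapts the sum-check technique of \cite{LFKN,BFL}, taking care to preserve the number of solutions.

\begin{lemma}\label{lem:code}
There is an integer $M$ depending only on $d$ and $k$, with $k\leq M\leq(D+1)(2dk^2+2)$, for which the following holds. To a system $\cE$ as in Theorem \ref{th:geom} one can associate sets $\cA(u)\subset\bF^M$, $u\in(\bF^k)^D$, with membership decidable in time polynomial in $k$. Call a multilinear map $P:(\bF^k)^D\to\bF^M$ {\em valid} if $P(u)\in\cA(u)$ for all $u$. Then
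\begin{itemize}\itemsep=0pt
\item[(i)] valid maps are in one-to-one correspondence with solutions of $\cE$;
\item[(ii)] if a multilinear map $P$ is not valid, then $\Prob_u\{P(u)\in\cA(u)\}\leq4D/q$.
\end{itemize}
\end{lemma}

To pass from linearity in separate blocks to multilinearity we use the following agreement lemma. It belongs to the tradition of linearity testing \cite{BLR,BCHKS} and of low-degree testing with small agreement \cite{RS,AS}; see also \cite{KK} for vector-valued linearity testing over large fields. We give a direct proof of the version we need.

\begin{lemma}\label{lem:agree}
Let $\cC$ be an $\bF$-linear space, of dimension $m\geq1$, of maps from a finite set $S$ to an $\bF$-vector space $E$. Suppose that each nonzero member of $\cC$ vanishes on a set of density at most $\kappa$. Let $R_v\in\cC$ be given for each $v\in\bF^k$, and a linear map $C_s:\bF^k\to E$ for each $s\in S$. Suppose that $R_v(s)=C_s(v)$ on a set $\Omega\subset\bF^k\times S$ of density at least $\delta$, where
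\begin{equation}\label{small}
\kappa+8mq^{-1/4}\leq\delta^3/16.
\end{equation}
Then there is a linear map $\Lambda:\bF^k\to\cC$ such that the set $\{(v,s)\in\Omega:R_v=\Lambda v\}$ has density at least $\delta^4/32$.
\end{lemma}

\subsection{Setting up the polytope}
Consider real functions $f(u,w)$ of $u\in(\bF^k)^D$ and $w\in\bF^M$, with the inner product $\langle f,g\rangle=\bE\{fg\}$ and the corresponding norm $\|\cdot\|_2$. The dimension $n=q^{Dk+M}$ of this space is a perfect square, so $f\mapsto f/\sqrt n$ is a rational isometry onto $\bR^n$. We identify the two spaces.

A {\em $0$-fibre} is obtained by fixing $u$ and letting $w$ vary. For $1\leq j\leq D$, a {\em $j$-fibre} is obtained by letting $u_j$ vary and fixing all other variables. The Fourier coefficients of $f$ on 0-fibres are denoted by
\[
\wh f(u,a)=\bE_w\{f(u,w)\chi(w\cdot a)\},\qquad a\in\bF^M.
\]
Let $U$ be the subspace of functions such that
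\begin{align}
f(u_1,\dots,\lambda u_j,\dots,u_D,w)&=f(u,\lambda w)&&\hbox{for all }j,\ \lambda\in\bF^*,\ u,\ w;\label{fold}\\
\wh f(u,a)&=0&&\hbox{whenever }a\notin\cA(u).\label{supp}
\end{align}
Let $\cQ^0$ be the set of $f\in U$ whose vector of Fourier coefficients on each fibre belongs to $\cP(\bF^M)$ (for 0-fibres) or to $\cP(\bF^k)$ (for the other fibres). With $\Pi$ the orthogonal projector onto $U$, we put
\begin{equation}\label{defQ}
\cQ_p=\left\{f:\ \Pi f\in\cQ^0,\ \ |(f-\Pi f)(u,w)|\leq1/p\ \ \forall u,w\right\}.
\end{equation}

By (\ref{conc}) and the Parseval identity, $\|f\|_2^2\leq3+p^{-2}\leq4$ on $\cQ_p$. So $\cQ_p$ is a bounded polytope of the form (\ref{slabs}), with
\[
2^p\leq K\leq(D+1)n^72^p+n.
\]
Since $\log_2n=O(k^3)$ and $p\geq k^4$, we have $K\leq4^p$ for large $k$. The matrix $\Pi$ is rational and is computable in time polynomial in $n$, so the whole construction takes time $2^{O(p)}$.

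Assume from now on that $\cE$ has at most one solution. If it has none, put $\psi=0$. Otherwise let $P_*$ be the only valid map, and put
\[
\psi(u,w)=\chi(w\cdot P_*(u)).
\]
In the second case $\psi$ has unit norm, does not depend on $\alpha$, satisfies (\ref{fold}) and (\ref{supp}), and is a character on every fibre. Hence $\psi\in\cQ^0\subset\cQ_p$.

\begin{proposition}\label{prop:rigid}
For $k\geq k_0(d,\alpha)$ and every $f\in\cQ^0$,
\[
\min_{t\in\bR}\|f-t\psi\|_2^2\leq(5+12D)/p.
\]
\end{proposition}

By the proposition and (\ref{defQ}), every point of $\cQ_p$ is within distance $\sqrt{(5+72d)/p}+1/p\leq\rho_p$ of $\bR\psi$. Together with the bound $\|f\|_2\leq2$, this proves Theorem \ref{th:geom}.

\subsection{Proof of Proposition \ref{prop:rigid}}
Fix $f\in\cQ^0$. The {\em mass} of a set $\cR$ of pairs $(u,a)$ is
\[
\bE_u\sum_{a:\,(u,a)\in\cR}\wh f(u,a)^2.
\]
The total mass is $\|f\|_2^2$. Call a pair heavy or light according to $\wh f(u,a)$. By (\ref{conc}), the light pairs have mass at most $4/p$. By (\ref{fold}),
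\begin{equation}\label{inv}
\wh f(u_1,\dots,\lambda u_j,\dots,u_D,\lambda a)=\wh f(u,a),\qquad\lambda\in\bF^*.
\end{equation}

Call a density {\em noticeable} if it is at least $p^{-C}$ with $C$ depending only on $D$. We shall apply Lemma \ref{lem:agree} with $m\leq Mk^D$, $\kappa\leq D/q$, and noticeable $\delta$. As $q=4^k$ and $p$ is polynomial in $k$, condition (\ref{small}) then holds for $k\geq k_0(d,\alpha)$. We shall also use twice the implication
\begin{equation}\label{quad}
r\geq0,\quad r^2\leq2r/\sqrt p+1/p\quad\Longrightarrow\quad r^2\leq6/p.
\end{equation}

\paragraph{1. Linearity in one block.} Fix $j\in\{1,\dots,D\}$ and all blocks of $u$ other than $v=u_j$. In this step we omit the fixed blocks from the notation, and take norms and masses with respect to $(v,w)$ only.

Build a list of linear maps $\bF^k\to\bF^M$ greedily. We add a map $\Lambda$ whenever, for a set of $v$ of density at least $p^{-24}$, the pair $(v,\Lambda v)$ is heavy and does not lie on the graph of a map already listed. There are at most $3p^2$ heavy pairs for each $v$, so the final list has at most $3p^{26}$ members. Call a pair {\em $j$-covered} if it lies on the graph of a listed map. Let $\cR$ be the set of heavy pairs which are not $j$-covered. We claim that $\cR$ has mass at most $6/p$.

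Put
\[
h(v,w)=\sum_{a:\,(v,a)\in\cR}\wh f(v,a)\chi(w\cdot a).
\]
The mass of $\cR$ equals $\|h\|_2^2=\langle h,f\rangle$. Let $\widetilde f(w,b)=\bE_v\{f(v,w)\chi(b\cdot v)\}$ be the Fourier coefficients on $j$-fibres, let $H(w)$ be the set of $b$ for which $\widetilde f(w,b)$ is heavy, and put
\[
g(v,w)=\sum_{b\in H(w)}\widetilde f(w,b)\chi(b\cdot v).
\]
By (\ref{conc}), $\|f-g\|_2\leq2/\sqrt p$. Thus $\|h\|_2^2\leq2\|h\|_2/\sqrt p+|\langle h,g\rangle|$, and by (\ref{quad}) it suffices to show that $|\langle h,g\rangle|\leq1/p$. We have
\[
\langle h,g\rangle=\bE_{v,w}\sum_{a:\,(v,a)\in\cR}\ \sum_{b\in H(w)}\wh f(v,a)\widetilde f(w,b)\,\chi(w\cdot a+b\cdot v).
\]
For $\lambda\in\bF^*$, the substitution $(v,a)\mapsto(\lambda v,\lambda a)$ preserves $\wh f$, by (\ref{inv}), and preserves graphs of linear maps. Hence it preserves $\cR$. Make this substitution and average over $\lambda$ using (\ref{avg}). The double sum has at most $9p^4$ terms, with coefficients of magnitude at most 3, so
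\[
|\langle h,g\rangle|\leq3\,\bE_{v,w}\,\#\{(a,b):\ (v,a)\in\cR,\ b\in H(w),\ w\cdot a=b\cdot v\}+{27p^4\over q-1}.
\]

Suppose that the left side exceeds $1/p$. For large $k$ the expectation is then at least $1/(6p)$. Enumerate the sets $\{a:(v,a)\in\cR\}$ and $H(w)$ as $a_1(v),a_2(v),\dots$ and $b_1(w),b_2(w),\dots$. For some $i,i'\leq3p^2$, there is a set $\Omega$ of pairs $(v,w)$, of density at least $\delta=1/(54p^5)$, on which $a_i(v)$ and $b_{i'}(w)$ are defined and
\[
w\cdot a_i(v)=b_{i'}(w)\cdot v.
\]
Apply Lemma \ref{lem:agree} with $S=\bF^M$, with $\cC$ the space of linear forms of $w$, and with $R_v(w)=w\cdot a_i(v)$ and $C_w(v)=b_{i'}(w)\cdot v$ (zero where undefined). We get a linear map $\Lambda:\bF^k\to\bF^M$ such that $(v,\Lambda v)\in\cR$ for a set of $v$ of density at least $\delta^4/32$. This exceeds $p^{-24}$ for large $k$, so $\Lambda$ could have been added to the list, a contradiction.

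The claim is proved. Averaging over the fixed blocks, we see that the heavy pairs $(u,a)$ which are not $j$-covered have mass at most $6/p$.

\paragraph{2. Multilinearity.} Let $\cG$ be the set of heavy pairs which are $j$-covered for every $j$ and do not lie on the graph of a valid map. We claim that $\cG$ has mass at most $1/p$.

Suppose not. By (\ref{conc}), the set $\Omega_0$ of those $u$ which occur in $\cG$ then has density at least $1/(3p)$. For $u\in\Omega_0$ choose $a(u)$ with $(u,a(u))\in\cG$. We prove by induction on $j=0,\dots,D$ the following statement.
\begin{quote}
There is a set $\Omega_j\subset\Omega_0$ of noticeable density such that, for each value of $(u_{j+1},\dots,u_D)$, the function $a(u)$ coincides on the corresponding slice of $\Omega_j$ with a multilinear map of $(u_1,\dots,u_j)$.
\end{quote}
For $j=0$ a multilinear map means a constant, and there is nothing to prove.

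Assume the statement for $j-1$. For each value of the blocks other than $u_j$, choose from the list of Step 1 the linear map of $u_j$ which agrees with $a(u)$ at the largest number of points of $\Omega_{j-1}$ (the zero map if the list is empty), and keep only these points. All pairs $(u,a(u))$ are $j$-covered, so we keep at least the fraction $1/(3p^{26})$ of $\Omega_{j-1}$. The set kept has noticeable density, say $2\delta$. For a set of values of $(u_{j+1},\dots,u_D)$ of density at least $\delta$, its slice has density at least $\delta$.

On each such slice apply Lemma \ref{lem:agree} with $v=u_j$ and $s=(u_1,\dots,u_{j-1})$, taking for $\cC$ the space of multilinear maps of $s$ into $\bF^M$. The maps $R_v$ come from the induction hypothesis, and the maps $C_s$ are those just chosen. We have $\kappa\leq D/q$ by the Schwartz--Zippel bound. The resulting linear map $\bF^k\to\cC$ is a multilinear map of $(u_1,\dots,u_j)$. The union of the sets provided by the lemma is the required $\Omega_j$; its density is at least $\delta^5/32$.

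For $j=D$ we obtain a multilinear map $P$ with $P(u)=a(u)$ on $\Omega_D$. By (\ref{supp}), $a(u)\in\cA(u)$ there. For large $k$ the density of $\Omega_D$ exceeds $4D/q$, so $P$ is valid by Lemma \ref{lem:code}. This contradicts the definition of $\cG$, and the claim follows.

Adding up, the pairs which are not on the graph of a valid map have mass at most $(4+6D+1)/p$. If $\cE$ has no solution, we are done. Otherwise we have shown that
\begin{equation}\label{modul}
\|f-\varphi\psi\|_2^2\leq(5+6D)/p,\qquad\hbox{where }\ \varphi(u)=\wh f(u,P_*(u)).
\end{equation}

\paragraph{3. The amplitude is nearly constant.} We have $|\varphi|\leq\sqrt3$. By (\ref{inv}), $\varphi$ does not change when $u_j$ is multiplied by $\lambda\in\bF^*$. Hence the Fourier coefficients of $\varphi$ in the variable $u_j$ are the same at all $q-1$ nonzero multiples of a nonzero frequency. By the Parseval identity, all Fourier coefficients in $u_j$ of the function
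\[
\varphi_j=\varphi-\bE_{u_j}\varphi
\]
have magnitude at most $\sqrt{3/(q-1)}$. The same holds for $\varphi_j\psi$, since $\psi$ is a character on each $j$-fibre. Splitting $f$ on each $j$-fibre into its light and heavy parts, we get
\[
\|\varphi_j\|_2^2=\bE\{\varphi_j\varphi\}=\langle\varphi_j\psi,f\rangle\leq{2\|\varphi_j\|_2\over\sqrt p}+{9p^2\over\sqrt{q-1}}.
\]
The last term is at most $1/p$ for large $k$, so $\|\varphi_j\|_2^2\leq6/p$ by (\ref{quad}). By the Efron--Stein inequality,
\[
\|\varphi-\bE\varphi\|_2^2\leq\sum_{j=1}^D\|\varphi_j\|_2^2\leq6D/p.
\]
The functions $f-\varphi\psi$ and $(\varphi-\bE\varphi)\psi$ are orthogonal. Together with (\ref{modul}), this gives $\|f-(\bE\varphi)\psi\|_2^2\leq(5+12D)/p$.\qed

\appendix
\section{Proofs for Section \ref{sec:build}}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:slab}}
Identify $\Sigma$ with a field of characteristic 2, whose elements are written as bit strings. Let $h(a)$ be the first $\log_2p$ bits of the value at $a$ of a random polynomial of degree at most 1. Let $s(a)=\pm1$ be determined by the first bit of the value at $a$ of a random polynomial of degree at most 3. The variables $h(a)$ are uniform and pairwise independent, and the signs $s(a)$ are uniform and 4-wise independent. For each of the $|\Sigma|^6$ pairs of polynomials, impose the constraint
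\[
\sum_{j}\Big|\sum_{a:\,h(a)=j}s(a)z_a\Big|\leq1,
\]
where $j$ runs over the $p$ possible values of $h$. It amounts to $2^p$ inequalities $|c^Tz|\leq1$ with $c\in\{\pm1\}^\Sigma$, and the standard basis vectors satisfy it.

For a nonnegative random variable $W$ which is not identically zero, the H\"older inequality gives
\begin{equation}\label{holder}
\bE\sqrt W\geq(\bE W)^{3/2}(\bE W^2)^{-1/2}.
\end{equation}
Let $z\in\cP(\Sigma)$, and fix $h$. For $W=(\sum_{h(a)=j}s(a)z_a)^2$ we have $\bE W^2\leq3(\bE W)^2$. Averaging the constraint over $s$ and using (\ref{holder}), we get
\begin{equation}\label{blocks}
\sum_j\Big(\sum_{a:\,h(a)=j}z_a^2\Big)^{1/2}\leq\sqrt3.
\end{equation}
In particular, $\sum_az_a^2\leq3$.

Let $z'$ be $z$ with the heavy entries replaced by zeros; we may assume $z'\neq0$. Now let $h$ be random, and put $W_j=\sum_{h(a)=j}(z'_a)^2$ and $\mu=\bE W_j=\|z'\|_2^2/p$. By pairwise independence, $\bE W_j^2\leq\mu^2+\mu/p^2$. So (\ref{holder}) and (\ref{blocks}) give
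\[
p\mu(\mu+p^{-2})^{-1/2}\leq\sum_j\bE\sqrt{W_j}\leq\sqrt3.
\]
For $y=p^2\mu$ this reads $y^2\leq3y+3$, whence $y\leq4$. Thus $\|z'\|_2^2=y/p\leq4/p$.\qed

\subsection{Proof of Lemma \ref{lem:code}}
{\bf 1. A bi-affine system.} Put $N=k^d$, $h=2d$ and $[k]=\{1,\dots,k\}$. Introduce unknowns $y,y'\in\bF^N$, indexed by $[k]^d$, and the following equations:
\begin{itemize}\itemsep=0pt
\item $y_i=y'_i$ for all $i$;
\item $y_iy'_i=y_i$ if $i$ indexes an unknown of $\cE$, and $y_i=0$ otherwise;
\item the equations of $\cE$, with each product $y_iy_j$ replaced by $y_iy'_j$.
\end{itemize}
Their solutions over $\bF$ correspond one-to-one to the solutions of $\cE$ over $\bF_2$. There are at most $3N\leq k^h$ equations. After adding trivial ones, we can write them as
\begin{equation}\label{biaff}
\sum_{i=(i',i'')\in[k]^h}\left(Q^0_{li}\,y_{i'}y'_{i''}+Q^1_{li}\,y_{i'}+Q^2_{li}\,y'_{i''}\right)=c_l,\qquad l\in[k]^h.
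\end{equation}

{\bf 2. Polynomial identities.} Let $\Delta=\{t\in\bF^k:\sum_at_a=1\}$. It is the affine hull of the standard basis vectors $e_1,\dots,e_k$. A function on $\Delta^j$ is {\em multi-affine} if it is affine in each block. Every array indexed by $[k]^j$ is the array of values, at the points $e_i=(e_{i_1},\dots,e_{i_j})$, of exactly one multi-affine function. In this way the coefficients in (\ref{biaff}) define functions $Q^0(r,s)$, $Q^1(r,s)$, $Q^2(r,s)$ and $c(r)$ of $r,s\in\Delta^h$.

Write $t\in\Delta^D$ as $t=(r,s,v)$ with $r,s,v\in\Delta^h$. Consider unknown multi-affine functions $Y$, $Y'$ and $W_{jab}$ of $t$, where $1\leq j\leq h$ and $a,b\in[k]$, subject to these {\em dependence conditions}:
\begin{itemize}\itemsep=0pt
\item $Y$ depends only on $v_1,\dots,v_d$, and $Y'$ only on $v_{d+1},\dots,v_h$;
\item $W_{jab}$ does not depend on $s_1,\dots,s_j$ or on $v_1,\dots,v_j$.
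\end{itemize}
Put $S_0=Q^0YY'+Q^1Y+Q^2Y'$ and $S_j=\sum_aW_{jaa}$ for $j\geq1$, and impose the identities
\begin{equation}\label{sumcheck}
S_{j-1}=\sum_{a,b}s_{ja}v_{jb}W_{jab}\quad(1\leq j\leq h),\qquad S_h=c.
\end{equation}

The pairs $Y,Y'$ which obey the dependence conditions are exactly the extensions of pairs of arrays $y,y'$, and for them $S_0$ is multi-affine. Suppose that $S_{j-1}$ is multi-affine and does not depend on the first $j-1$ blocks of $s$ and $v$. Then the $j$-th identity holds for exactly one admissible choice of the functions $W_{jab}$, namely
\[
W_{jab}=S_{j-1}\big|_{s_j=e_a,\,v_j=e_b}.
\]
By induction, the first $h$ identities determine all $W_{jab}$ and give $S_h(r)=\sum_{i\in[k]^h}S_0(r,e_i,e_i)$. At $r=e_l$ this is the left side of (\ref{biaff}). So the last identity holds if and only if $(y,y')$ solves (\ref{biaff}).

{\bf 3. Eliminating the dependence conditions.} Suppose that an unknown function $G$ must not depend on the block $t_j$. Introduce a new unknown multi-affine function $G^{(j)}$ and the identity
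\begin{equation}\label{dep}
G^{(j)}=t_{j1}G.
\end{equation}
Since $q>2$, a product of two nonconstant affine functions on $\Delta$ is not affine. Hence (\ref{dep}) can be satisfied if and only if $G$ does not depend on $t_j$, and then it determines $G^{(j)}$.

Collect all unknown functions into a multi-affine map $\mathbf G:\Delta^D\to\bF^M$. Then $k\leq M\leq(D+1)(hk^2+2)$. Identities (\ref{sumcheck}) and (\ref{dep}) take the form $\Phi(t,\mathbf G(t))\equiv0$, where $\Phi$ is a polynomial map computable in time polynomial in $k$. Their multi-affine solutions correspond one-to-one to the solutions of $\cE$. For an arbitrary multi-affine $\mathbf G$, the components of $\Phi(t,\mathbf G(t))$ have degree at most 3 in each block. So if $\mathbf G$ is not a solution, then $\Phi(t,\mathbf G(t))=0$ on a subset of $\Delta^D$ of density at most $3D/q$.

{\bf 4. Homogenization.} Restriction to $\Delta^D$ is a bijection from multilinear maps onto multi-affine maps. Given $u$, let $\nu_j$ be the sum of the entries of $u_j$, and let $\nu=\prod_j\nu_j$. If $\nu\neq0$, put $t=(u_1/\nu_1,\dots,u_D/\nu_D)$, so that $P(u)=\nu P(t)$ for multilinear $P$, and define
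\[
\cA(u)=\{a\in\bF^M:\ \Phi(t,a/\nu)=0\}.
\]
If $\nu=0$, put $\cA(u)=\bF^M$. Then (i) holds. Further, $\Prob\{\nu=0\}\leq D/q$, and given $\nu\neq0$ the point $t$ is uniform on $\Delta^D$. This gives (ii).\qed

\subsection{Proof of Lemma \ref{lem:agree}}
Put $\theta=q^{-1/4}$, so that $\theta\geq1/(q-1)$, and write $\mu(V)$ for the density of $V\subset\bF^k$. Let $V_0$ be the set of $v$ for which $\{s:(v,s)\in\Omega\}$ has density at least $\delta/2$. The set $\Omega'=\Omega\cap(V_0\times S)$ has density at least $\delta/2$.

Draw $\lambda_1,\lambda_2,\lambda_3$ independently and uniformly from $\bF^*$, and then draw $(v_1,v_2,v_3)$ uniformly subject to $\sum_i\lambda_iv_i=0$. The law of the pairs $(\lambda_i,v_i)$ is symmetric in $i$, and the $v_i$ are uniform and pairwise independent. Put
\[
\pi(V)=\Prob\Big\{v_1,v_2,v_3\in V,\ \sum_i\lambda_iR_{v_i}=0\Big\}.
\]

{\bf 1. A Fourier identity.} Given $V\subset\bF^k$ and a function $\rho:\bF^k\to\bF$, let
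\[
G_V(y)=\bE_{\lambda\in\bF^*}\{1_V(y/\lambda)\,\chi(\lambda\rho(y/\lambda))\}.
\]
Let $\mu_b$ be the density of $\{v\in V:\rho(v)=b\cdot v\}$. By (\ref{avg}) and the Parseval identity,
\begin{equation}\label{coef}
\wh G_V(b)=\mu_b-{\mu(V)-\mu_b\over q-1},\qquad\sum_b\wh G_V(b)^2=\bE G_V^2\leq\bE|G_V|\leq\mu(V).
\end{equation}
Fix $\tau\in\bF^*$. The vectors $y_i=\tau\lambda_iv_i$ are uniform subject to $\sum_iy_i=0$. They are independent of the scalars $\tau\lambda_i$, which are independent and uniform on $\bF^*$. Therefore
\begin{equation}\label{triple}
\bE\Big\{\chi\Big(\tau\sum_i\lambda_i\rho(v_i)\Big)\prod_i1_{V_i}(v_i)\Big\}=\bE\prod_iG_{V_i}(y_i)=\sum_b\prod_i\wh G_{V_i}(b).
\end{equation}

{\bf 2. Many triples are consistent.} Take $\rho=0$. Then $\wh G_V(0)=\mu(V)$, and $|\wh G_V(b)|\leq1/(q-1)$ for $b\neq0$. By (\ref{coef}) and (\ref{triple}),
\[
\Prob\{v_1,v_2,v_3\in V\}\geq\mu(V)^3-\theta.
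\]
Apply this to $V=\{v:(v,s)\in\Omega'\}$ and average over an independent uniform $s$. With probability at least $\delta^3/8-\theta$, all three pairs $(v_i,s)$ lie in $\Omega'$. In that case
\[
\sum_i\lambda_iR_{v_i}(s)=C_s\Big(\sum_i\lambda_iv_i\Big)=0.
\]
A nonzero member of $\cC$ vanishes at $s$ with probability at most $\kappa$. Hence
\begin{equation}\label{start}
\pi(V_0)\geq\delta^3/8-\theta-\kappa.
\end{equation}

{\bf 3. Making the coordinates linear.} Fix a basis of $\cC$. We maintain a family of disjoint subsets of $V_0$, initially $\{V_0\}$, and refine it once for each of the $m$ coordinates of $R_v$. Let $\rho(v)$ be the current coordinate. From each member $V$ of the family, successively remove {\em cells}. A cell consists of all remaining points of $V$ at which $\rho(v)=b\cdot v$, for some $b$, and must have density at least $\theta$. Let $V^\circ$ be what is left when no further cell exists. The cells form the new family. There are at most $1/\theta$ of them in total, and different cells of the same $V$ have different vectors $b$.

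We show that a refinement decreases the sum of $\pi$ over the family by at most $7\theta$. An outcome counted in $\pi(V)$ satisfies $\sum_i\lambda_i\rho(v_i)=0$. It can be lost in two ways.

First, some $v_i$ may lie in $V^\circ$. By (\ref{coef}), $|\wh G_{V^\circ}(b)|\leq\theta$ for all $b$. Writing the indicator of $t=0$ as $\bE_{\tau\in\bF}\chi(\tau t)$ and using (\ref{triple}), we get
\[
\Prob\Big\{v_1\in V^\circ,\ v_2,v_3\in V,\ \sum_i\lambda_i\rho(v_i)=0\Big\}\leq{\mu(V)\over q}+\theta\sum_b\wh G_V(b)^2\leq2\theta\mu(V).
\]
Summing over the three positions and over $V$, the loss is at most $6\theta$.

Second, the $v_i$ may lie in cells of $V$ whose vectors $b_1,b_2,b_3$ are not all equal. With $y_i=\lambda_iv_i$, we then have $(b_1-b_3)\cdot y_1+(b_2-b_3)\cdot y_2=0$. For given cells this has probability $1/q$. There are at most $\theta^{-3}$ triples of cells, so the loss is at most $\theta^{-3}/q=\theta$.

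By (\ref{start}) and (\ref{small}), after $m$ refinements
\[
\sum_V\pi(V)\geq\delta^3/8-\kappa-8m\theta\geq\delta^3/16.
\]
Since $\pi(V)\leq\mu(V)^2$ and the sets $V$ are disjoint, one of them has $\mu(V)\geq\delta^3/16$. On this set all coordinates of $R_v$ coincide with linear forms, that is, $R_v=\Lambda v$ for a linear map $\Lambda$. As $V\subset V_0$, the set $\Omega\cap(V\times S)$ has density at least $\delta^4/32$.\qed

\end{document}
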